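# Optimal Engagement-Diversity Tradeoffs under Convex Social Reinforcement

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much engagement must a platform give up in order to show every user every type of content? Baumann et al. bounded this loss for linear retweet dynamics, where the timing of recommendations is irrelevant. We study it on arbitrary networks under social reinforcement: retweets of a type are an increasing, directionally convex function of recent exposure to that type, with slope below one. Diversity is measured by long-run averages. The platform injects one unit per user per step on average; in any single step it injects at most one unit of each of the $T$ types and at most $m$ units in all.

If $T\le m(m+1)$, every policy is matched or beaten by a periodic schedule that delivers the same content in synchronized bursts. This holds for all users and types at once, up to an error inversely proportional to the period, and it reduces the exact Pareto frontier to a convex program. If $T>m(m+1)$, even the optimal engagement is NP-hard to compute. For $m=1$, the worst-case bound of the linear theory survives. Finally, when tastes differ little relative to reinforcement and network conductance, no policy beats showing everyone the same type. Diversity is then free if the types are equally popular in aggregate.

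## 1 Introduction

Echo chambers are a concern in large part because repetition works. A message heard from several friends, or on several days, can have more effect than the sum of its separate appearances (Centola and Macy, 2007). On Twitter, repeated exposure matters especially for political hashtags (Romero et al., 2011), and a field experiment supports reinforcement over independent transmission (Mønsted et al., 2017).

Baumann et al. (2024) showed that a platform can guarantee diverse exposure at a modest cost in engagement, on any network. Their model is linear, so it leaves reinforcement out. As a result, a steady trickle of each type of content is as good as any other schedule, and the best trickle solves a linear program.

Under reinforcement, a trickle dilutes the very concentration that drives sharing. Engagement then depends on when a user sees a type, and on what the accounts she follows were seeing just before. The platform faces a nonconvex control problem over an infinite horizon, with a constraint for every user and type. We ask:

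> *When exposures reinforce one another, what is the best way to deliver diversity, and what does it cost?*

### 1.1 Our Approach and Results

We keep the follower graph, content types and injections of Baumann et al. Their fixed retweet probabilities are replaced by increasing responses with increasing returns and slope at most $\beta<1$. Responses may differ across users and types, and may depend on past exposure. A policy is $\delta$-diverse if every user sees every type at a long-run rate of at least $\delta$.

The budget is one unit per user per step on average, with a *peak* of $m$ units in any step. The case $m=1$ is the original budget. The peak has no effect in the linear model, but under reinforcement it determines the complexity of the problem.

Our main result (Theorem 1) solves the control problem whenever $T\le m(m+1)$. This covers two types under the original budget, and six types with a peak of two. Take any policy and record only how much of each type it gives each user. We construct a schedule that delivers these same amounts in synchronized bursts. Up to an error that vanishes with the length of the period, it gives every user at least as much exposure and engagement on every type. The construction uses neither the graph nor the responses, and the error does not depend on the size of the network. It follows that the engagement-diversity frontier, over all time-dependent policies, is given by a convex program.

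The condition on $T$ is exact. For every fixed pair with $T>m(m+1)$, the program can overestimate the optimum, and computing the optimum is NP-hard (Theorem 2).

We then bound the cost of diversity, for any number of types. With peak one, the bound of Baumann et al. continues to hold (Theorem 3), although insisting on diversity at every step can destroy all engagement. Reinforcement can also remove the cost. If differences in taste are below a threshold proportional to the strength of reinforcement and the conductance of the network, segregating users lowers engagement (Theorem 4). The cost of diversity is then bounded by the imbalance between types in the population as a whole.

### 1.2 Related Work

The closest work is that of Baumann et al. (2024). Our Theorem 1 takes the place of their result that time-independent policies suffice, and our proof of Theorem 3 adapts their $\delta$-exact policy. Vendeville et al. (2022) optimize recommendations for diversity in the steady state of a newsfeed model, and Borgs et al. (2023) study constraints on personalization.

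It has long been known in advertising that pulsing can beat even spending when responses are not concave (Sasieni, 1971). Eshghi et al. (2017) derive bang-bang advertising policies on networks. Control theorists ask when periodic inputs outperform constant ones (Sadeghi et al., 2019; Katz et al., 2023). Our problem calls for a globally optimal schedule for several types that share each user's budget.

Several of our tools are classical. The inequality behind synchronization goes back to Lorentz (1953), and we use it in the form given by the greedy algorithm of Edmonds (1970) and the extension of Lovász (1983). Propagating directional convexity through a recursion is a technique from applied probability (Meester and Shanthikumar, 1993). Sums of Lovász extensions are a standard relaxation of allocation problems (Chekuri and Ene, 2011). Coupled thresholds similar to ours are used to round fractional covers of partite and strongly colorable hypergraphs (Aharoni et al., 1996). Our contribution is to show that such a relaxation bounds every dynamic policy, and to determine exactly for which $T$ and $m$ a schedule always attains it.

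## 2 Model and Machinery

### 2.1 Definitions

**Social network instance.** There are users $V=[n]$ and $T\ge2$ types. Let $w_{ij}=1/d_i$ if $i$ follows $j$, where $d_i$ is the number of accounts that $i$ follows, and let $w_{ij}=0$ otherwise. Each row of $W=(w_{ij})$ sums to one or zero. Vector inequalities are coordinatewise, $\mathbf 1_S$ is the indicator of $S$, and $c(S)=\sum_{i\in S}c_i$ for a vector $c$.

**Dynamics.** At step $k\ge0$, user $i$ receives an injection $b^{(k)}_{ti}\in[0,1]$ of type $t$. Her exposure and retweets are

$$x^{(k)}_{ti}=b^{(k)}_{ti}+\sum_j w_{ij}\,r^{(k-1)}_{tj},\qquad r^{(k)}_{ti}=g_{ti}\big(x^{(k)}_{ti},\dots,x^{(k-L)}_{ti}\big).\tag{1}$$

Here $L\ge0$ is the length of memory. The system starts empty: all quantities are zero at negative times.

**Reinforcement.** Fix $\beta\in(0,1)$ and let $X=1/(1-\beta)$. Throughout the paper, every response $g=g_{ti}:[0,X]^{L+1}\to\mathbb R$ satisfies three assumptions.

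- **(A1)** $g(0)=0$ and $g$ is nondecreasing.
- **(A2)** $g$ is *directionally convex*: $g(u+z)-g(u)\le g(v+z)-g(v)$ whenever $u\le v$, $z\ge0$, and all four points are in the domain.
- **(A3)** $|g(u)-g(v)|\le\beta\sum_\ell\lambda_\ell|u_\ell-v_\ell|$ for some probability vector $\lambda$, which may depend on $t$ and $i$.

Assumption (A2) says that extra exposure has at least as much effect on a user who has already seen more. For $L=0$ it is ordinary convexity. Since $1+\beta X=X$, exposures stay in $[0,X]$.

The model of Baumann et al. is $g(x)=px$. Social proof is captured by $g(x)=(p+\mu x)x$ with $p+2\mu X\le\beta$, or by $g(x)=\beta x^2/(x+c)$ with $c>0$, where the retweet probability rises and then levels off. Habit formation is captured by replacing $p+\mu x$ with $p$ plus $\mu$ times average past exposure.

**Policies.** A *policy* $\pi$ is a sequence of injections such that, for each user $i$,

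$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\sum_t b^{(k)}_{ti}\le1.$$

It has *peak* $m$, for an integer $m\ge1$, if $\sum_tb^{(k)}_{ti}\le m$ for all $i$ and $k$. The dynamics are deterministic, so feedback rules are included. A *mix* of $\pi$ is a limit point $\theta$ of $\frac1K\sum_{k<K}b^{(k)}$. Every policy has a mix, and it lies in

$$\Theta=\Big\{\theta\ge0:\ \sum_t\theta_{ti}\le1\text{ for all }i\Big\}.$$

**Engagement and diversity.** Let $\bar x_{ti}$, $\bar r_{ti}$ and $\mathrm{eng}(\pi)$ be the lower limits of the time averages of $x^{(k)}_{ti}$, $r^{(k)}_{ti}$ and $\sum_{t,i}r^{(k)}_{ti}$, respectively. For $0\le\delta\le1/T$, a policy is *$\delta$-diverse* if $\bar x_{ti}\ge\delta$ for all $t,i$. Let $OPT^\delta_m$ be the supremum of engagement over $\delta$-diverse policies with peak $m$. The *cost of $\delta$-diversity* is $\mathrm{cost}^\delta_m=1-OPT^\delta_m/OPT^0_m$, taken to be zero if $OPT^0_m=0$.

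**Steady states.** Write $\tilde g_{ti}(x)=g_{ti}(x,\dots,x)$, which is convex. If type $t$ is always injected to exactly the users in $S$, the steady state $x_t(S)$ is the unique fixed point of the contraction

$$x\mapsto\mathbf 1_S+W\tilde g_t(x).$$

Let $r_{ti}(S)=\tilde g_{ti}(x_{ti}(S))$ and $f_t(S)=\sum_ir_{ti}(S)$. For $\theta\in\Theta$, put $S_t(\omega)=\{j:\theta_{tj}>\omega\}$ and define

$$\hat x_{ti}(\theta)=\int_0^1x_{ti}(S_t(\omega))\,d\omega,\qquad \hat r_{ti}(\theta)=\int_0^1r_{ti}(S_t(\omega))\,d\omega,\qquad \hat f(\theta)=\sum_{t,i}\hat r_{ti}(\theta).$$

### 2.2 Basic Properties

**Lemma 1.** *Exposures and retweets are nondecreasing in the injections and the initial history. If two trajectories of one type, with exposures in $[0,X]$, receive the same injections at times $k-N,\dots,k$, then their exposures and retweets at time $k$ differ by at most $\zeta_N=X\beta^{\lfloor N/(L+1)\rfloor}$.*

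*Proof.* Monotonicity follows from (A1) by induction. While the injections agree, (A3) bounds the largest difference in exposure by $\beta$ times its maximum over the previous $L+1$ steps. That maximum starts at no more than $X$, and so shrinks by a factor $\beta$ every $L+1$ steps. One more use of (A3) handles retweets. ∎

In particular, periodic injections lead to a periodic limiting trajectory.

Lemma 1 also allows us to *concatenate*. Play consecutive blocks of injections, the $j$th of length $j$. Each block yields at least what it would from an empty start, and an unfinished block is a vanishing fraction of the elapsed time. The resulting policy therefore achieves at least the lower limit of the blocks' empty-start averages.

A special case is *time-sharing*, in which each block is divided among prefixes of finitely many policies in fixed proportions, up to rounding. This preserves the budget and the peak. It achieves at least the corresponding convex combination of exposures and engagement.

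**Lemma 2.** *As functions of $(b_t^{(0)},\dots,b_t^{(N)})$, both $x^{(N)}_{ti}$ and $r^{(N)}_{ti}$ are continuous, nondecreasing and directionally convex, and they vanish at zero.*

*Proof.* Nonnegative linear combinations preserve these properties, so by (1) it suffices to check directional convexity of a composition $g\circ\Psi$. Here $g$ and all coordinates of $\Psi$ have the listed properties. For $u\le v$ and $z\ge0$, let $d=\Psi(u+z)-\Psi(u)\ge0$. Then $\Psi(v+z)\ge\Psi(v)+d$, and hence

$$g(\Psi(v+z))-g(\Psi(v))\ge g(\Psi(v)+d)-g(\Psi(v))\ge g(\Psi(u)+d)-g(\Psi(u)).\qquad∎$$

Such functions are supermodular, convex in each coordinate, and superadditive. Taking limits shows that the set functions $x_{ti}(\cdot)$ and $r_{ti}(\cdot)$ are supermodular.

The next lemma is classical (Edmonds, 1970; Lovász, 1983).

**Lemma 3.** *Let $\Phi$ be supermodular on $\{0,1\}^d$, and let $\hat\Phi(p)=\int_0^1\Phi(\mathbf 1_{\{j:p_j>\omega\}})\,d\omega$. Then $\hat\Phi$ is a minimum of finitely many affine functions. If $\Phi$ is also defined on $[0,1]^d$ and convex in each coordinate, then $\mathbb E\,\Phi(B)\le\hat\Phi(\mathbb EB)$ for every random $B\in[0,1]^d$.*

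*Proof.* Given $p$, number the coordinates so that $p_1\ge\dots\ge p_d$, and set

$$A(b)=\Phi(0)+\sum_j\big(\Phi(\mathbf 1_{[j]})-\Phi(\mathbf 1_{[j-1]})\big)b_j.$$

Adding the elements of a set in increasing order and using supermodularity gives $\Phi\le A$ at every vertex of the cube. Equality holds at the level sets of $p$. Integrating gives $\hat\Phi\le A$, with equality at $p$, which proves the first claim.

Convexity in each coordinate extends $\Phi\le A$ to the whole cube. For $p=\mathbb EB$ we obtain $\mathbb E\,\Phi(B)\le A(p)=\hat\Phi(p)$. ∎

## 3 Optimizing Engagement and Diversity

### 3.1 Synchronization

The quantities $\hat x$ and $\hat r$ describe an idealized campaign. Each type has a slowly moving level, and it is shown to all users whose quota $\theta_{ti}$ exceeds that level. The difficulty is to run all $T$ campaigns together without overloading anyone.

**Definition 1.** Let $T\le m(m+1)$, let $\theta\in\Theta$, and let $P$ be a positive integer. Divide the types into $m+1$ groups of size at most $m$. Divide each period of $P$ units of continuous time into $m+1$ equal phases, one per group. Within every phase, let $u(s)$ rise linearly from $0$ to $1/(m+1)$. The *level* of type $t$ at time $s$ is

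$$\omega_t(s)=\begin{cases}u(s)&\text{during the phase of $t$'s group,}\\ 1-m\,u(s)&\text{otherwise.}\end{cases}$$

The *synchronized schedule* injects $b^{(k)}_{ti}=\int_k^{k+1}\mathbf 1[\theta_{ti}>\omega_t(s)]\,ds$.

**Theorem 1.** *Consider any network and any responses satisfying (A1)–(A3).*

1. *If $\theta$ is a mix of a policy $\pi$, of any peak, then $\bar x_{ti}\le\hat x_{ti}(\theta)$ and $\bar r_{ti}\le\hat r_{ti}(\theta)$ for all $t,i$, and $\mathrm{eng}(\pi)\le\hat f(\theta)$.*

2. *If $T\le m(m+1)$, the synchronized schedule for $\theta\in\Theta$ has peak $m$ and mix $\theta$. On its limiting trajectory, the averages of $x_{ti}$ and $r_{ti}$ over any $P$ consecutive steps are within $4(m+1)(L+1)X^2/P$ of $\hat x_{ti}(\theta)$ and $\hat r_{ti}(\theta)$.*

3. *If $T\le m(m+1)$, then $OPT^\delta_m$ is attained and is the value of the convex program*
$$\max\big\{\hat f(\theta):\ \theta\in\Theta,\ \ \hat x_{ti}(\theta)\ge\delta\text{ for all }t,i\big\}.\tag{2}$$
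*Given evaluation oracles for the $\tilde g_{ti}$, it can be solved to additive error $\eta$, in the objective and the diversity constraints, in time polynomial in $n$, $T$, $X$ and $\log(1/\eta)$.*

Parts 1 and 2 apply to whatever recommender a platform already uses. Its output can be rescheduled optimally without estimating a single retweet probability.

*Proof.* **Part 1.** Fix $t$, $i$ and $N$, and let $\Phi$ be the function that maps the first $N+1$ injections of type $t$ to $x^{(N)}_{ti}$. By Lemma 1, for $k\ge N$,

$$x^{(k)}_{ti}\le\Phi\big(b_t^{(k-N)},\dots,b_t^{(k)}\big)+\zeta_N.$$

Let $K\to\infty$ along a sequence on which the average injection tends to $\theta$, and draw $k$ uniformly from $\{N,\dots,K-1\}$. The expected argument of $\Phi$ tends to $(\theta_t,\dots,\theta_t)$. By Lemmas 2 and 3, the upper limit of the average exposure along this sequence is at most

$$\hat\Phi(\theta_t,\dots,\theta_t)+\zeta_N=\int_0^1\Phi\big(\mathbf 1_{S_t(\omega)},\dots,\mathbf 1_{S_t(\omega)}\big)\,d\omega+\zeta_N.$$

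Each level set is a *constant* injection. Its trajectory from the empty start stays below its steady state, so the integral is at most $\hat x_{ti}(\theta)$. Now let $N\to\infty$. The same argument bounds retweets along the same sequence, and summing these bounds gives the claim about engagement.

**Part 2.** A type's level is uniform on $[0,\frac1{m+1}]$ during its own phase, and uniform on $[\frac1{m+1},1]$ during each of the other $m$ phases. Over a period it is therefore uniform on $[0,1]$, so the mix is $\theta$.

At any time, at most $m$ types are in their own phase and have level $u$. The others have level $1-mu\ge u$. Any $m+1$ levels thus sum to at least $mu+(1-mu)=1$. A user's quotas sum to at most one, so they cannot strictly exceed $m+1$ of the levels. Integrating over a step shows that the peak is $m$.

To bound the error, fix $t$ and drop it from the notation. Extend the limiting trajectory periodically to all integer times. Write $S_s=\{j:\theta_j>\omega(s)\}$, and define

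$$e_\ell=\max_{i\in V,\ 0\le a\le\ell}\ \frac1P\int_0^P\big|x_i^{(\lfloor s\rfloor-a)}-x_i(S_s)\big|\,ds\ \le X.$$

The membership of $i$ in $S_s$ changes at most $2(m+1)$ times per period. For $a\le\ell$, the injection $b_i^{(\lfloor s\rfloor-a)}$ equals $\mathbf 1[i\in S_s]$ unless such a change occurs in $[s-\ell-1,s+1]$. Subtract the steady-state equation from (1) and apply (A3) to get

$$e_\ell\le\frac{2(m+1)(\ell+2)}P+\beta\,e_{\ell+L+1}.$$

Iterating from $\ell=L$ gives

$$e_L\le\frac{2(m+1)}P\sum_{j\ge0}\beta^j\big((j+1)(L+1)+1\big)\le\frac{4(m+1)(L+1)X^2}P.$$

Since the level is uniform, $x_i(S_s)$ averages to $\hat x_i(\theta)$. This proves the claim for exposures. By (A3), the error for retweets is at most $\beta e_L$.

**Part 3.** By Part 1, a mix of a $\delta$-diverse policy is feasible for (2), and its value is at least the policy's engagement.

Conversely, (2) has an optimal solution $\theta$, because the feasible set is compact and contains the uniform mix. Concatenate single periods of its synchronized schedule for $P=1,2,\dots$. Starting a period from empty changes its averages by at most $\frac1P\sum_N\zeta_N=O(1/P)$. By Part 2, the concatenation is $\delta$-diverse and has engagement at least $\hat f(\theta)$.

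By Lemma 3, $\hat f$ and the $\hat x_{ti}$ are concave. Their Lipschitz constants are polynomial in $n$, $T$ and $X$. Evaluating them takes at most $n+1$ steady states per type, each computed by iterating a $\beta$-contraction. The ellipsoid method maximizes a concave Lipschitz function over $\Theta$, given approximate evaluations, in time polynomial in the dimension and in the logarithms of the Lipschitz constant and inverse accuracy (Grötschel et al., 1988, Section 4.3). Apply it to

$$\min\Big\{\hat f(\theta)-v,\ \min_{t,i}\hat x_{ti}(\theta)-\delta\Big\}$$

and use binary search on $v\in[0,nTX]$. ∎

Under strong convexity, bursts are also necessary. Suppose that $L=0$ and every $g_{ti}(x)-\mu x^2$ is convex, with $\mu>0$. Then $r^{(N)}_{ti}-\mu(b^{(N)}_{ti})^2$ is still supermodular and convex in each coordinate. Applying the proof of Part 1 to this function gives

$$\mathrm{eng}(\pi)\le\hat f(\theta)-\mu\liminf_{K\to\infty}\frac1K\sum_{k<K}\sum_{t,i}b^{(k)}_{ti}\big(1-b^{(k)}_{ti}\big).$$

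When $T\le m(m+1)$, every constant policy with a fractional injection is therefore strictly suboptimal.

### 3.2 Sharpness of the Threshold

**Theorem 2.** *Fix $T$ and $m$ with $T>m(m+1)$. There is an instance on which the value of (2) for $\delta=0$ exceeds $OPT^0_m$. Moreover, computing $OPT^0_m$ to inverse-polynomial additive error is NP-hard. Both claims hold with $L=0$, $\beta=1/2$, an acyclic network and piecewise linear responses.*

*Proof.* **From hypergraphs to networks.** Let $H$ be a hypergraph with $M$ edges, maximum degree $D$ and no isolated vertices. Each vertex has a type and a positive integer weight, and each edge consists of $m+1$ vertices of distinct types. A set of vertices is *independent* if it contains no edge. Let $\iota(H)$ be the largest weight of an independent set.

For each edge, create a *relay*, who follows nobody and responds to every type with $g(x)=x/2$. For each vertex $v$, create as many *listeners* as its weight. They follow the relays of the edges containing $v$, and respond only to the type of $v$, with

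$$g(x)=\tfrac12\max\big\{0,\ x-\tfrac32+\tfrac1{2D}\big\}.$$

We may assume that listeners always receive a full unit of their own type. A listener then retweets $1/(4D)$ if all her relays received a full unit of that type in the previous step. She retweets nothing if one of them received none.

The listeners' total engagement in a step is convex in the relays' previous injections. It is therefore maximized when each relay's injection is an extreme point of $\{b\in[0,1]^T:\sum_tb_t\le m\}$, and these points are integral. In that case the vertices whose listeners retweet form an independent set. Each relay contributes at most $1/2$ per step in the long run, so

$$OPT^0_m\le\frac M2+\frac{\iota(H)}{4D}.\tag{3}$$

Equality holds under the following condition:

> $(*)$ There is a list of maximum-weight independent sets whose average intersection with each edge has size at most one.

Indeed, cycle through the list and give each relay the types of the chosen vertices in its edge. Then raise injections, within the peak, until each relay's average is exactly one.

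**The gap.** Take one vertex of weight one for each type, and make every $(m+1)$-set an edge. Then $\iota(H)=m$. Consider the mix that gives each relay $1/(m+1)$ of each type in its edge, and each listener a full unit of her type. It has

$$\hat f=\frac M2+\frac{T}{4D(m+1)},$$

which exceeds the bound (3).

**Hardness.** Computing the independence number $\iota(\Gamma)$ is NP-hard for graphs $\Gamma$ with a given proper 3-coloring and no isolated vertices. This is because subdividing every edge of a graph twice yields such a coloring and raises the independence number by the number of edges (Poljak, 1974).

For $m=1$, take $H=\Gamma$ with colors as types. Condition $(*)$ holds for any single maximum independent set, so (3) is an equality.

Now let $m\ge2$, so that $T\ge7$. For every $m$-set $B$ of types and every ordered triple of distinct types outside $B$, make a copy of $\Gamma$. Give it the *label* $B$, and assign the three types to its color classes. The vertices of these copies are *light* and have weight one. Let $N$ be their number. Add one *heavy* vertex of weight $N+1$ for each type, and identify it with that type. There are three kinds of edges:

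- (i) every set of $m+1$ heavy vertices;
- (ii) $\{u\}\cup B'$, for each light $u$ and each $m$-set $B'$ of heavy vertices that differs from $u$'s label and omits $u$'s type;
- (iii) $\{u,v\}$ together with a fixed set of $m-1$ heavy vertices of $B$, for each edge $uv$ of a copy labeled $B$.

By (i) and the choice of weights, a maximum-weight independent set contains exactly $m$ heavy vertices, say $B^*$. By (ii), each of its light vertices has either a type in $B^*$ or the label $B^*$. By (iii), it meets each copy labeled $B^*$ in an independent set of $\Gamma$.

Conversely, for any $B^*$, take all vertices whose type is in $B^*$, together with a maximum independent set in each copy labeled $B^*$. This set contains no edge of kind (i) or (ii). It contains no edge of kind (iii) from a copy labeled $B^*$, by independence in $\Gamma$. It contains none from another copy, since that would require $m+1$ distinct types in $B^*$.

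By symmetry, each type has $N/T$ light vertices. Every choice of $B^*$ therefore attains

$$\iota(H)=m(N+1)+\frac{mN}T+(T-m)(T-m-1)(T-m-2)\,\iota(\Gamma).$$

It remains to check $(*)$. For uniformly random $B^*$, a heavy vertex is chosen with probability $m/T$, and a light vertex with probability at most $m/T+1/\binom Tm$. An edge has at most two light vertices, and $\binom Tm\ge\binom T2\ge3T$. Its expected intersection is thus at most

$$\frac{m(m+1)}T+\frac2{3T}\le1-\frac1T+\frac2{3T}<1.$$

So (3) is an equality. The network has polynomial size, and knowing $OPT^0_m$ within $1/(10D)$ determines $\iota(\Gamma)$. ∎

## 4 Theoretical Bounds on the Cost of Diversity

### 4.1 The Worst Case

Under reinforcement, requiring diversity at every step can cost everything. Take one isolated user, two types, peak one, $\delta>0$ and $g(x)=\beta\max\{0,x-1+\delta\}$. If each type must receive $\delta$ at every step, engagement is zero. Alternating between the types is perfectly diverse on average and attains the optimal engagement $\beta\delta$.

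For long-run diversity, the guarantee of the linear theory remains valid.

**Theorem 3.** *Let $p_{ti}$ be the right derivative of $\tilde g_{ti}$ at zero, and suppose that $\frac1T\sum_tp_{ti}\ge\alpha\ge0$ for every user. Then*

$$\mathrm{cost}^\delta_1\le\min\Big\{T\delta\Big(1-\frac\alpha\beta\Big),\ (T-1)\delta\Big\}.$$

Baumann et al. show that this bound is attained by linear responses, so it is tight.

*Proof.* Fix a policy $\pi$ of peak one. Time-share $\pi$, with weight $1-T\delta$, and the $T$ policies that show everyone a single type, with weight $\delta$ each. The result is $\delta$-diverse. Monotonicity gives $\sum_tf_t(V)\ge\mathrm{eng}(\pi)$, which proves the bound $(T-1)\delta$.

For the other bound, let $O$ be the set of users who follow nobody and let $U=V\setminus O$. Let $\pi_U$ be $\pi$ with the injections to $O$ deleted. We claim that

$$\mathrm{eng}(\pi)\le\beta\big(n+\mathrm{eng}(\pi_U)\big).\tag{4}$$

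For two injection sequences of one type, let $a,d\in\mathbb R^n$ be the total absolute differences in injections and in exposures over the first $K$ steps. By (A3), $d\le a+\beta Wd$. Total retweets therefore differ by at most $\rho^\top a$, where $\rho^\top=\beta\mathbf 1^\top(I-\beta W)^{-1}$. Writing $R_K$ for total retweets of all types over these steps, we get

$$R_K(\pi)-R_K(\pi_U)\le K\rho(O),\qquad R_K(\pi_U)\le K\rho(U).$$

Since $(I-\beta W)\mathbf 1=\mathbf 1_O+(1-\beta)\mathbf 1_U$, we have $\rho(O)+(1-\beta)\rho(U)=\beta n$. Adding the first inequality to $1-\beta$ times the second gives (4).

Let $A_t=W\operatorname{diag}(p_t)$, and time-share three policies:

- with weight $1-T\delta$, the policy $\pi$;
- with weight $T\delta\alpha$, the policy $\pi_U$ plus a constant $1/T$ of each type on $O$;
- with weight $T\delta(1-\alpha)$, the constant policy that injects $1/T$ of type $t$ on $O$ and $\frac{1-(A_t\mathbf 1)_i}{T(1-\alpha)}$ at $i\in U$.

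The third policy has peak one because $\sum_t(A_t\mathbf 1)_i\ge T\alpha$ on $U$. By superadditivity, the two parts of the second policy can be counted separately.

Convexity gives $\tilde g_{ti}(x)\ge p_{ti}x$, so a constant injection $b$ yields limiting exposure at least $(I-A_t)^{-1}b$. The weighted sum of the constant injections above is $\delta(I-A_t)\mathbf 1$. Together they provide exposure at least $\delta$ for every user and type, and engagement at least $T\delta\alpha n$. Total engagement is therefore at least

$$(1-T\delta)\,\mathrm{eng}(\pi)+T\delta\alpha\big(n+\mathrm{eng}(\pi_U)\big),$$

and (4) completes the proof. ∎

### 4.2 When Diversity Is Free

Showing different types to two connected users forfeits the reinforcement between them. We now compare this loss with the gain from catering to their tastes.

Let $n\ge2$, and let $\mathrm{cut}(S)$ be the sum of $w_{ij}$ over ordered pairs with exactly one member in $S$. Measure influence by $\nu^\top=\mathbf 1^\top(I-\beta W)^{-2}$. Define the *conductance* of the network and the *segregation* of a mix by

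$$\phi=\min_{\emptyset\ne S\ne V}\frac{\mathrm{cut}(S)\,\nu(V)}{\nu(S)\,\nu(V\setminus S)},\qquad \mathrm{seg}(\theta)=\frac1{\nu(V)}\sum_t\sum_{i<j}\nu_i\nu_j\,|\theta_{ti}-\theta_{tj}|.$$

Segregation is zero exactly when all users receive the same mix.

**Theorem 4.** *Suppose that $\tilde g_{ti}(x)=h_i(x)+\varepsilon_{ti}x$ with $0\le\varepsilon_{ti}\le\varepsilon$. Suppose also that each $h_i$ is nondecreasing, $h_i(x)-\mu x^2$ is convex, and $h_i(1)\ge\gamma$, where $\mu,\gamma>0$. Then every policy $\pi$ with mix $\theta$ satisfies*

$$\mathrm{eng}(\pi)\le\max_tf_t(V)-(\mu\gamma\phi-\varepsilon)\,\mathrm{seg}(\theta).\tag{5}$$

*In particular, if $\varepsilon\le\mu\gamma\phi$, then for every $m$,*

$$\mathrm{cost}^\delta_m\le T\delta\left(1-\frac{\frac1T\sum_tf_t(V)}{\max_tf_t(V)}\right).\tag{6}$$

*Conversely, let $W$ be doubly stochastic with $\phi\le1/(8X^7)$. Let $L=0$ and $h_i(x)=px+\mu x^2$, with $p\ge0$, $\gamma=p+\mu$ and $p+\varepsilon+2\mu X\le\beta$. If $\varepsilon>4X^7\mu\gamma\phi$, then for some tastes $\varepsilon_{ti}\in[0,\varepsilon]$, a permanent split of the users into two single-type groups strictly beats every policy that has a mix of zero segregation.*

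The bound (6) involves only the aggregate popularity of the types. If they are equally popular, a platform-wide rotation maximizes engagement and is $1/T$-diverse, even when every individual has a strict favorite. The converse shows that, on the networks it covers, the threshold $\mu\gamma\phi$ is correct up to a factor depending only on $\beta$.

*Proof.* **The loss across a cut.** First ignore tastes. Let $y(S)$ solve $y=\mathbf 1_S+Wh(y)$, and let $f_0(S)=\sum_ih_i(y_i(S))$. Fix $S$ and write

$$y=y(S),\qquad v=y(V),\qquad Q=\operatorname{diag}\big(h_i(v_i)/v_i\big),\qquad z=Qy-h(y).$$

Then $h(y)=(I-QW)^{-1}(Q\mathbf 1_S-z)$. Set $\kappa^\top=\mathbf 1^\top(I-QW)^{-1}\ge\mathbf 1^\top$ and $c=Q\kappa\ge0$. Neither depends on $S$, and

$$f_0(S)=c(S)-\kappa^\top z,\qquad f_0(V)=c(V).$$

Since $h_i(0)=0$ and $0\le y_i\le v_i$, strong convexity gives $z_i\ge\mu y_i(v_i-y_i)$.

For $i\notin S$, we have $v_i-y_i\ge1$ and $y_i\ge\gamma\sum_{j\in S}w_{ij}$. For $i\in S$, we have $y_i\ge1$ and, by convexity,

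$$v_i-y_i\ge\sum_{j\notin S}w_{ij}\,h_j(v_j-y_j)\ge\gamma\sum_{j\notin S}w_{ij}.$$

Summing over users gives

$$f_0(S)\le c(S)-\mu\gamma\,\mathrm{cut}(S).\tag{7}$$

**The gain from tastes.** Let $\Delta_t(S)=f_t(S)-f_0(S)$ and $d=r_t(S)-h(y)\ge0$. We have $x_t(S)-y=Wd$, so $d\le\beta Wd+\varepsilon y$. Also $y\le(I-\beta W)^{-1}\mathbf 1_S$. Hence

$$0\le\Delta_t(S)\le\varepsilon\,\nu(S).$$

We also have $\Delta_t(S)\le\Delta_t(V)$. To see this, let $\Sigma_t$ be the diagonal matrix of secant slopes of $\tilde g_{ti}$ between $x_{ti}(S)$ and $x_{ti}(V)$, using $\beta$ when the endpoints coincide. Then

$$f_t(V)-f_t(S)=\mathbf 1^\top\Sigma_t(I-W\Sigma_t)^{-1}\mathbf 1_{V\setminus S}.$$

The same formula holds for $f_0$ with the secant slopes $\Sigma_0$ of $h_i$ between $y_i$ and $v_i$, using $0$ when the endpoints coincide. Secant slopes of a convex function increase with both endpoints, so $\Sigma_0\le\Sigma_t$. Comparing Neumann series proves the inequality.

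A weighted average of the two upper bounds on $\Delta_t(S)$ gives

$$\Delta_t(S)\le\varepsilon\,\frac{\nu(S)\nu(V\setminus S)}{\nu(V)}+\frac{\nu(S)}{\nu(V)}\,\Delta_t(V).\tag{8}$$

**Combining the bounds.** Let $c'=c+\nu\max_t\Delta_t(V)/\nu(V)$. This vector is nonnegative, and $c'(V)=\max_tf_t(V)$. By (7) and (8), for all $t$ and $S$,

$$f_t(S)\le c'(S)-(\mu\gamma\phi-\varepsilon)\,\frac{\nu(S)\nu(V\setminus S)}{\nu(V)}.$$

Put $S=S_t(\omega)$, integrate over $\omega$, and sum over $t$. Since $\sum_t\theta_{ti}\le1$, the first term contributes at most $c'(V)$. The fraction contributes exactly $\mathrm{seg}(\theta)$. Part 1 of Theorem 1 now gives (5).

If $\varepsilon\le\mu\gamma\phi$, it follows that $OPT^0_m=\max_tf_t(V)$. Time-share the policies that show everyone a single type, giving weight $\delta$ to each and the remainder to the best. This proves (6).

**The converse.** Here $\nu=X^2\mathbf 1$. Choose $S$ attaining $\phi$ with $s=|S|\le n/2$, so that $\mathrm{cut}(S)\le X^2\phi s$. Give type 1 the tastes $\varepsilon\mathbf 1_S$, type 2 the tastes $\varepsilon\mathbf 1_{V\setminus S}$, and all other types zero.

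Let $\xi\in[1,X]$ solve $\xi=1+(p+\varepsilon+\mu\xi)\xi$, and put $R=\xi-1$ and $q=R/\xi$. All exposures are at most $\xi$, and each type has at least $s$ users with zero taste for it. Thus $f_t(V)\le Rn-\varepsilon s$ for all $t$. By (5), this bounds the engagement of every policy with a mix of zero segregation.

Now inject type 1 on $S$ and type 2 elsewhere, and write $y=x_1(S)$. Then

$$y-\xi\mathbf 1_S=W\big(\tilde g_1(y)-\tilde g_1(\xi\mathbf 1_S)\big)+R\,(W\mathbf 1_S-\mathbf 1_S),$$

so $\|y-\xi\mathbf 1_S\|_1\le XR\,\mathrm{cut}(S)$. Moreover,

$$qy_i-\tilde g_{1i}(y_i)=\mu y_i(\xi-y_i)+\varepsilon y_i\mathbf 1[i\notin S]\le(\mu X+\varepsilon)\,\big|y_i-\xi\mathbf 1[i\in S]\big|.$$

Using $\sum_iy_i=s+f_1(S)$ and $1/(1-q)=\xi$, we obtain

$$f_1(S)\ge Rs-X^2(\mu X+\varepsilon)R\,\mathrm{cut}(S).$$

The same bound holds for $f_2(V\setminus S)$, with $n-s$ in place of $s$. Since $R\le X$, $R\le X^2(\gamma+\varepsilon)$ and $\mu\le1$, we have $(\mu X+\varepsilon)R\le X^3(\mu\gamma+2\varepsilon)$. The split therefore has engagement at least

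$$Rn-2X^7\phi(\mu\gamma+2\varepsilon)s>Rn-\varepsilon s.\qquad∎$$

## 5 Discussion

Our results separate two things that are both called echo chambers. One is a feed that dwells on a few types at any given moment. The other is a society in which different people see different types. Strongly convex reinforcement rewards the first. Under the conditions of Theorem 4, with tastes below the threshold, it penalizes the second. The window over which a diversity requirement is measured therefore matters. By Theorem 1, when $T\le m(m+1)$, the window needed to approach the optimal frontier does not grow with the network.

Theorem 1 extends in two ways with the same proof. A response may depend on other users' recent exposure to the same type, as with trending topics, provided that (A1)–(A3) hold with $\lambda$ ranging over users and lags. And since synchronization preserves the mix, further closed convex constraints on $\theta$, such as a cap on segregation, can be appended to (2).

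The model has real limitations. It describes deterministic flows, so the platform cannot exploit the luck of individual cascades. Types interact only through the injection budget, which excludes competition for attention and backlash against opposing views. Convexity excludes fatigue and S-shaped responses. Finally, the condition for free diversity is demanding when retweet probabilities are small or the network has a sparse cut, and we have not tested it on data.
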